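# Can a statistical FEM prior converge faster than the finite element method?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When the forcing of a partial differential equation is uncertain, a numerical method returns a probability distribution, and there are two ways to judge it. We can compare the computed and exact solutions for the same realisation of the forcing, or we can compare only their distributions. If the output is to serve as a prior for sensor data, only the second comparison matters.

The statistical finite element method (statFEM) [1] uses the output in this way. For an elliptic problem $\mathcal Lu=f$ with Gaussian $f$, it replaces the law $\nu_1$ of $u$ by the law $\nu_2$ of the finite element solution $u_h$. Papandreou [2] measured the discrepancy by the Wasserstein distance $W$. He wrote it as an infimum over rotations, the Procrustes metric, and bounded it by inserting one particular rotation. His $\mathcal O(h)$ bound was later improved to $\mathcal O(h^2)$ [3]. Both arguments use $H^2$ regularity, and the second matches the classical order of the mean-square error $\mathcal E$ in

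$$W(\nu_1,\nu_2)\le \mathcal E:=\big(\mathbb E\|u-u_h\|_{L^2}^2\big)^{1/2}. \tag{1}$$

We ask **how much the infimum can gain**. Can the prior be accurate although the individual solutions are not? There is room for this, since for non-smooth problems the Galerkin error in $L^2$ can be far larger than the best approximation error [4]. Our answer has three parts.

- **The order can double.** For a two-valued coefficient on an interval and a fixed Gaussian forcing, uniform meshes give $W=\mathcal O(h^2)$ while $\mathcal E\ge ch|\log h|^{-3}$ (Theorem 4.3).
- **The smoothness of the forcing determines the largest possible gain.** If $f$ has a second moment in $H^s$, then $\mathcal E\le W+CW^{(s+1)/(s+2)}$. The exponent is optimal for every $s\ge0$ (Theorems 4.2 and 4.3).
- **For Matérn forcing, only a constant factor can be gained.** Our main result, Theorem 4.1, is $W\le\mathcal E\le CW$. It holds on every bounded Lipschitz domain, for every uniformly elliptic measurable coefficient, and with one constant for all meshes and all symmetric discretizations.

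The starting point is that the exact and finite element solution operators are symmetric and positive. They are therefore gradients of convex functions, and hence optimal transport maps from the law of $f$ to the two priors. Reversing (1) thus amounts to a stability estimate for optimal transport maps in infinite dimensions.

Section 2 reviews related work. Section 3 proves two abstract stability estimates, which Section 4 applies to statFEM priors and posteriors. Section 5 lists what remains open, and the Appendix contains the deferred computations.

## 2 Overview of Background Material

The error analyses of statFEM in [2, 3, 5] give upper bounds. Lower bounds based on best approximation, such as the one used in [6] for white noise forcing, apply to any coupling, but they cannot see the excess of the Galerkin error over the best approximation error. We know of no earlier reverse of (1) which does.

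Optimal transport between Gaussian measures on Hilbert spaces is treated in [7, 8, 9]. Two stability estimates are closest to ours. In both, $T$ and $\hat T$ are optimal maps from a common source $\mu$, and $W$ is the distance between their targets.

- If $T$ is Lipschitz, an argument of Ambrosio, reported by Gigli [10], bounds $\|T-\hat T\|_{L^2(\mu)}$ locally by a multiple of $W^{1/2}$ (see also [11]). Proposition 3.1 combines this argument with interpolation.
- If $\alpha I\le DT\le\beta I$ with $\alpha>0$, then $\|T-\hat T\|_{L^2(\mu)}\le\sqrt{\beta/\alpha}\,W$ [12, 13].

The second estimate gives nothing here, because an elliptic solution operator is compact and so $\alpha=0$. Proposition 3.3 obtains Lipschitz stability among linear maps despite this infinite condition number.

Our main tool is a weighted form of the Araki–Yamagami inequality [14]. That inequality states that Hilbert–Schmidt operators $X,Y$ between two Hilbert spaces satisfy

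$$\big\|(XX^*)^{1/2}-(YY^*)^{1/2}\big\|_2\le\sqrt2\,\|X-Y\|_2 . \tag{2}$$

Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\|\cdot\|_\infty$ will denote the operator norm. Li [15] proved weighted bounds of this type for matrices which are well conditioned after a common scaling. We need one in which $Y$ has finite rank while $X$ does not. To obtain it we use the idea behind Tartar's nonlinear interpolation theorem [16].

We also use three standard facts. In the last two, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain.

- **(F1)** A function $\varphi:(0,\infty)\to(0,\infty)$ is operator monotone if and only if
$$\frac1{\varphi(x)}=\beta+\int_{[0,\infty)}\frac{\rho(\mathrm dt)}{x+t}$$
for some $\beta\ge0$ and some positive measure $\rho$ [17, Chapters 7 and 12]. In particular, $\varphi(x)\le\varphi(\lambda x)\le\lambda\varphi(x)$ for $\lambda\ge1$. The powers $x^\eta$, $0<\eta\le1$, are examples.
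- **(F2)** For $s>0$, the interpolation space $[H^{-1}(\Omega),H^s(\Omega)]_{1/(s+1)}$ is $L^2(\Omega)$, with equivalent norms [18].
- **(F3)** Let $K$ be the covariance operator on $L^2(\Omega)$ of a Matérn kernel of smoothness $\alpha>0$. The Cameron–Martin space $K^{1/2}L^2(\Omega)$ is $H^r(\Omega)$, with equivalent norms, where $r=\alpha+d/2$ [19, Chapter 10].

## 3 General Framework

### 3.1 The two priors

Let $\mathcal U\subset\mathcal H\subset\mathcal U'$ be a Gelfand triple of real separable Hilbert spaces. Unmarked norms and inner products of elements of $\mathcal H$ are those of $\mathcal H$.

**Assumption 1** The operator $\mathcal L:\mathcal U\to\mathcal U'$ is bounded, symmetric and coercive.

Then $T:=\mathcal L^{-1}$ is bounded, self-adjoint, positive and injective on $\mathcal H$. By a **symmetric solver** we mean any bounded self-adjoint operator $\hat T\ge0$ on $\mathcal H$. It need not be close to $T$.

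Let $f$ be a random element of $\mathcal H$ with finite second moment, mean $\bar f$ and covariance $K$. It need not be Gaussian unless we say so. Let $\nu_1$ and $\nu_2$ be the laws of $Tf$ and $\hat Tf$. Their means and covariances are

$$m_1=T\bar f,\qquad \Sigma_1=TKT,\qquad m_2=\hat T\bar f,\qquad\Sigma_2=\hat TK\hat T .$$

We write $W^2=W^2(\nu_1,\nu_2)$ for the minimum of $\mathbb E\|u_1-u_2\|^2$ over all couplings $u_i\sim\nu_i$, and

$$\mathcal E^2:=\mathbb E\|Tf-\hat Tf\|^2=\|m_1-m_2\|^2+\|(T-\hat T)K^{1/2}\|_2^2 . \tag{3}$$

Clearly $W\le\mathcal E$. A *factor* of a covariance $\Sigma$ is a Hilbert–Schmidt operator $A:\mathcal Z\to\mathcal H$ with $AA^*=\Sigma$. The Gelbrich–Procrustes formula [7, 8] reads

$$W^2\ge\|m_1-m_2\|^2+\inf\|A_1-A_2\|_2^2,\qquad\text{with equality for Gaussian measures.} \tag{4}$$

The infimum is over factors $A_i$ of $\Sigma_i$ on a common separable Hilbert space $\mathcal Z$. Indeed, a coupling $\pi$ gives factors on $\mathcal Z=L^2(\pi)$ through $A_i^*x=\langle u_i-m_i,x\rangle$. Conversely, applying two factors to the same white noise couples the two Gaussian measures.

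### 3.2 A bound for arbitrary forcing

**Proposition 3.1.** Let Assumption 1 hold. Let $\mathcal X\subset\mathcal H$ be a continuously embedded Hilbert space such that, for some $\theta\in(0,1]$,

$$\|g\|\le c\,\|T^{1/2}g\|^{1-\theta}\|g\|_{\mathcal X}^{\theta}\qquad\text{for all }g\in\mathcal X .$$

If $R^2:=\mathbb E\|f\|_{\mathcal X}^2<\infty$, then every symmetric solver satisfies

$$\mathcal E\le W+\|T\|_\infty^{1/2}\big(2c(2R)^\theta W\big)^{1/(1+\theta)} .$$

*Proof:* Take an optimal coupling $(u_1,u_2)$. Draw $f$ from the law of the forcing conditioned on $Tf=u_1$, and $f'$ from the law of the forcing conditioned on $\hat Tf'=u_2$. Then $f$ and $f'$ both have the law of the forcing. With $g=f-f'$ we have

$$\begin{aligned}
\langle Tg,g\rangle&=2\langle Tf,g\rangle-\langle Tf,f\rangle+\langle Tf',f'\rangle,\\
\langle \hat Tg,g\rangle&=-2\langle \hat Tf',g\rangle+\langle \hat Tf,f\rangle-\langle \hat Tf',f'\rangle .
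\end{aligned}$$

In each line the last two terms cancel in expectation. Put $y^2=\mathbb E\langle Tg,g\rangle$. Adding the two lines, and using $\hat T\ge0$ and Hölder's inequality, gives

$$y^2\le2\,\mathbb E\langle u_1-u_2,g\rangle\le2W(\mathbb E\|g\|^2)^{1/2}\le2Wc\,y^{1-\theta}(2R)^\theta .$$

Thus $y^{1+\theta}\le2c(2R)^\theta W$. Finally, $Tf'-\hat Tf'=(u_1-u_2)-Tg$, so $\mathcal E\le W+\|T\|_\infty^{1/2}y$. ■

### 3.3 A weighted Araki–Yamagami inequality

To remove the loss in the exponent we need the following inequality. Its weights involve only one of the two operators being compared.

**Proposition 3.2.** Let $X,Y:\mathcal Z\to\mathcal H$ be Hilbert–Schmidt, and put $M=(XX^*)^{1/2}$ and $N=(YY^*)^{1/2}$. If $M$ is injective and trace class, then for every $t>0$

$$\big\|(M+2t)^{-1/2}(N-M)\big\|_2\le\big\|(M+t)^{-1/2}(Y-X)\big\|_2 . \tag{5}$$

*Proof:* **Step 1.** Let $D:\mathcal Z\to\mathcal H$ be Hilbert–Schmidt, and put $Y_1=X+M^{1/2}D$ and $N_1=(Y_1Y_1^*)^{1/2}$. We claim that

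$$N_1-M=M^{1/2}Z\quad\text{for some }Z\text{ with}\quad\|Z\|_2\le\|D\|_2 . \tag{6}$$

Take polar decompositions $X=MV$ and $Y_1=N_1V_1$. Here $V$ and $V_1$ are partial isometries and $Y_1V_1^*=N_1$. Also $VV^*=I$, because $M$ is injective.

The operator $C=M^{1/2}V+D$ is Hilbert–Schmidt, so $Y_1=M^{1/2}C$ is trace class. Set $Z=CV_1^*-M^{1/2}$. Then $M^{1/2}Z=N_1-M$, and expanding the squares gives

$$\begin{aligned}
\|Z\|_2^2&=\|CV_1^*\|_2^2+\operatorname{tr}M-2\operatorname{tr}N_1,\\
\|D\|_2^2&=\|C\|_2^2+\operatorname{tr}M-2\operatorname{tr}(N_1V_1V^*).
\end{aligned}$$

Since $\|CV_1^*\|_2\le\|C\|_2$ and $\operatorname{tr}(N_1V_1V^*)\le\operatorname{tr}N_1$, claim (6) follows.

**Step 2.** Split $G=Y-X$ as

$$G=G_0+M^{1/2}D,\qquad G_0=t(M+t)^{-1}G,\qquad D=M^{1/2}(M+t)^{-1}G .$$

This splitting satisfies

$$t^{-1}\|G_0\|_2^2+\|D\|_2^2=\|(M+t)^{-1/2}G\|_2^2 . \tag{7}$$

Apply Step 1 to this $D$ and put $Z_0=N-N_1$, so that $N-M=Z_0+M^{1/2}Z$. Since $Y-Y_1=G_0$, inequality (2) gives $\|Z_0\|_2^2\le2\|G_0\|_2^2$.

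The map $Q(x,y)=(M+2t)^{-1/2}(\sqrt{2t}\,x+M^{1/2}y)$ from $\mathcal H\oplus\mathcal H$ to $\mathcal H$ satisfies $QQ^*=I$, so it is a contraction. Hence

$$\big\|(M+2t)^{-1/2}(N-M)\big\|_2^2\le\frac{\|Z_0\|_2^2}{2t}+\|Z\|_2^2\le\frac{\|G_0\|_2^2}{t}+\|D\|_2^2 .$$

Together with (7), this proves (5). ■

### 3.4 A bound for compatible forcing

From now on let

$$M:=K^{1/2}TK^{1/2}.$$

**Assumption 2** (compatibility) The covariance $K$ is injective. There are an operator monotone $\varphi:(0,\infty)\to(0,\infty)$ and constants $0<c_1\le c_2$ such that

$$c_1\varphi(M)\le K\le c_2\varphi(M).$$

*Remark.* For $g=K^{1/2}x$, the quantities $\langle Mx,x\rangle$, $\langle Kx,x\rangle$ and $\|x\|^2$ are the squared norms of $g$ in the dual energy space $\mathcal U'$, in $\mathcal H$, and in the Cameron–Martin space of the forcing. Assumption 2 asks that the middle norm be obtained by interpolating between the outer two. The operators $K$ and $T$ need not commute. ♦

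**Proposition 3.3.** Let Assumptions 1 and 2 hold, and put $\gamma=\sup_{x>0}\varphi(x/2)/\varphi(x)\in[\tfrac12,1]$. Every symmetric solver satisfies

$$W\le\mathcal E\le\sqrt{2\gamma\,c_2/c_1}\;W .$$

*Proof:* Let $A_1,A_2:\mathcal Z\to\mathcal H$ be factors of $\Sigma_1,\Sigma_2$. Set

$$X=K^{1/2}A_1,\qquad Y=K^{1/2}A_2,\qquad N=K^{1/2}\hat TK^{1/2}.$$

Then $XX^*=M^2$ and $YY^*=N^2$. Because $T$ and $\hat T$ are self-adjoint and nonnegative, $M$ and $N$ are the nonnegative square roots of these operators. Moreover, $M$ is injective and trace class, so Proposition 3.2 applies.

Let $(e_i)$ be an orthonormal eigenbasis of $M$, with eigenvalues $\tau_i>0$. Put $p_i=\|(N-M)^*e_i\|^2$ and $q_i=\|(Y-X)^*e_i\|_{\mathcal Z}^2$. Inequalities (5) and (2) say that

$$\frac12\sum_i\frac{p_i}{\tau_i/2+t}\le\sum_i\frac{q_i}{\tau_i+t}\quad(t>0),\qquad\qquad\frac12\sum_ip_i\le\sum_iq_i .$$

The first extends to $t=0$ by monotone convergence. Integrate it against the measure $\rho$ from (F1), and add $\beta$ times the second. This gives

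$$\sum_i\frac{p_i}{\varphi(\tau_i)}\le\gamma\sum_i\frac{p_i}{\varphi(\tau_i/2)}\le2\gamma\sum_i\frac{q_i}{\varphi(\tau_i)} . \tag{8}$$

Define $Be_i=\varphi(\tau_i)^{-1/2}K^{1/2}e_i$. By Assumption 2, $B$ extends to a bounded operator with $c_1I\le B^*B\le c_2I$. Its range is dense because $K$ is injective. Hence $B$ is invertible, and $c_1I\le BB^*\le c_2I$ as well.

Now $N-M=K^{1/2}(\hat T-T)K^{1/2}$ and $Y-X=K^{1/2}(A_2-A_1)$. Thus (8) becomes

$$\|B^*(\hat T-T)K^{1/2}\|_2^2\le2\gamma\,\|B^*(A_2-A_1)\|_2^2 .$$

It follows that $\|(\hat T-T)K^{1/2}\|_2^2\le2\gamma(c_2/c_1)\|A_2-A_1\|_2^2$. Take the infimum over factors and use (3), (4) and $2\gamma c_2/c_1\ge1$. ■

*Remark.* For a trace-class Whittle–Matérn covariance $K=\mathcal L^{-r}$ we have $K=M^{r/(r+1)}$. Hence $W\le\mathcal E\le2^{1/(2r+2)}W$. When $r=2$, the mean-square error exceeds the Wasserstein distance by less than 13%, whatever the solver. ♦

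## 4 Statistical FEM for the Conductivity Problem

We now take $\mathcal H=L^2(\Omega)$ and $\mathcal U=H_0^1(\Omega)$, and consider

$$\mathcal Lu:=-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

**Assumption 3** The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz. The coefficient $a$ is measurable, with $0<a_{\min}\le a\le a_{\max}<\infty$.

Assumption 1 then holds. If $T_0$ denotes the solution operator for $a=1$, comparison of the energies gives

$$a_{\min}T\le T_0\le a_{\max}T . \tag{9}$$

### 4.1 The FEM prior

Given basis functions $\phi_1,\dots,\phi_J$, let $\Phi g=(\langle g,\phi_j\rangle)_{j\le J}$ and let $\mathsf A$ be the stiffness matrix. The statFEM prior of [1, 2] is the law of $T_hf$, where

$$T_h=\Phi^*\mathsf A^{-1}\Phi .$$

This is a symmetric solver whenever $\mathsf A$ is symmetric positive definite. Our results therefore cover arbitrary meshes and polynomial degrees, multiscale bases, and coercive symmetric nonconforming methods.

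### 4.2 Lower bounds on the Wasserstein distance between the two priors

**Theorem 4.1.** Let Assumption 3 hold. Suppose that one of the following holds:

(a) $K$ is a Matérn covariance restricted to $\Omega$.

(b) $K=\kappa(-\Delta)$ is trace class, where $\Delta$ is the Dirichlet Laplacian and $\kappa$ is positive and nonincreasing.

Then, for every mean $\bar f\in L^2(\Omega)$ and every symmetric solver,

$$W(\nu_1,\nu_2)\le\mathcal E\le C_0\sqrt{\frac{a_{\max}}{a_{\min}}}\;W(\nu_1,\nu_2). \tag{10}$$

In case (a), $C_0$ depends only on $\Omega$ and the kernel. In case (b), one can take $C_0=\sqrt8$.

*Proof:* We verify Assumption 2, starting with $a=1$. Put $M_0=K^{1/2}T_0K^{1/2}$.

In case (a), the range of $K^{1/2}$ is dense by (F3), so $K$ is injective. Let $(e_i)$ be an orthonormal eigenbasis of $M_0$, with eigenvalues $\tau_i$. The functions $K^{1/2}e_i$ form an orthonormal basis of $H^r(\Omega)$ for its Cameron–Martin norm. They are also complete and orthogonal in $H^{-1}(\Omega)$ for the inner product $\langle T_0\cdot,\cdot\rangle$, with squared norms $\tau_i$.

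In this basis, $(H^{-1},H^r)$ is therefore a couple of weighted $\ell^2$ spaces with weights $\tau_i$ and $1$. Its interpolation space with parameter $1/(r+1)$ has weights $\tau_i^{r/(r+1)}$. By (F2),

$$\langle Kx,x\rangle=\|K^{1/2}x\|^2\asymp\langle M_0^{r/(r+1)}x,x\rangle .$$

This is Assumption 2 for $M_0$, with $\varphi(x)=x^{r/(r+1)}$. In case (b), Section 6.1 constructs $\varphi$ with $c_2/c_1=4$.

For general $a$, (9) gives $a_{\min}M\le M_0\le a_{\max}M$. By (F1),

$$\varphi(a_{\min}M)\le\varphi(M_0)\le\varphi(a_{\max}M)\le\frac{a_{\max}}{a_{\min}}\,\varphi(a_{\min}M).$$

So Assumption 2 holds for $M$ with the function $\varphi(a_{\min}\,\cdot)$, and the ratio $c_2/c_1$ is multiplied by $a_{\max}/a_{\min}$. Proposition 3.3 gives (10). ■

*Remarks.* *Remark 1.* For these covariances, every loss of order in the mean-square error, whether caused by corners or by rough coefficients, is also a loss of order for the prior.

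*Remark 2.* Injectivity of $K$ alone does not suffice. Section 6.2 shows that (10) can fail for every $C_0$ if $\kappa$ is positive but not monotone. ♦

For an arbitrary law of the forcing we have the following bound.

**Theorem 4.2.** Let Assumption 3 hold, let $s\ge0$, and suppose that $R^2=\mathbb E\|f\|_{H^s}^2<\infty$. There is a constant $C=C(\Omega,s,a_{\min},a_{\max},R)$ such that every symmetric solver satisfies

$$\mathcal E\le W+C\,W^{(s+1)/(s+2)} . \tag{11}$$

*Proof:* Apply Proposition 3.1 with $\mathcal X=H^s(\Omega)$ and $\theta=1/(s+1)$. Its hypothesis is trivial for $s=0$, and follows from (F2) and (9) for $s>0$. ■

A squared-exponential forcing has a second moment in every $H^s$. For this kernel, $W$ and $\mathcal E$ therefore always have the same algebraic order.

### 4.3 A prior which converges faster than its solver

We now show that the exponent in (11) is optimal, already for ordinary piecewise linear elements. The idea is to make the method compute some independent components of the solution with the wrong sign. A centred Gaussian law cannot detect this.

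**Theorem 4.3.** Let $\Omega=(0,1)$ and $s\ge0$. There are a coefficient $a$ with values in $\{1,3\}$, a centred Gaussian forcing with $\mathbb E\|f\|_{H^s}^2<\infty$, and meshes of size $h=2^{-N}$ such that, for all large $N$, the piecewise linear Galerkin method satisfies

$$W(\nu_1,\nu_2)\le Ch^{s+2},\qquad\mathcal E\ge c\,h^{s+1}|\log h|^{-3}.$$

Neither $a$ nor $f$ depends on $N$. For $s=0$ the meshes are uniform.

*Proof:* **The coefficient.** For $n\ge10$ put $x_n=2^{1-n}\lfloor2^{n-1}/n\rfloor$ and $J_n=[x_{n+1},x_n]$. Then $x_n\downarrow0$ and $\frac12n^{-2}\le|J_n|\le2n^{-2}$. The interval $J_n$ is a union of dyadic intervals of length $2^{-n}$, which we call its *cells*. Let $a=1$ on the left half of each cell and $a=3$ on the right half. Let $a=1$ on $[x_{10},1]$.

**The forcing.** Fix $p\in C_c^\infty(0,1)$ with $\int_0^{1/2}p=\frac52$ and $\int_{1/2}^1p=-\frac92$. Let $q_n=\lfloor2^{n-1}|J_n|\rfloor$, so that $q_n2^{-n}\asymp n^{-2}$. Define

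$$\sigma_n(x)=\pm\,p\big(2^nx-\lfloor2^nx\rfloor\big),$$

with the plus sign on the first $q_n$ cells of $J_n$ and the minus sign on the next $q_n$ cells. Set $\sigma_n=0$ elsewhere. On each of these $2q_n$ cells $I$,

$$\int_I\frac{\sigma_n}a=\pm2^{-n},\qquad\int_I\sigma_n=-2\int_I\frac{\sigma_n}a . \tag{12}$$

Put $f_n=-\sigma_n'$ and $u_n(x)=\int_0^x\sigma_n/a$. Then $u_n$ is supported in $J_n$, and $Tf_n=u_n$. The functions $u_n$ are uniformly Lipschitz.

By scaling, and by interpolation for non-integer $s$, we have $\|f_n\|_{H^s}\le C2^{n(s+1)}/n$. Let $\omega_n=2^{-n(s+1)}$ and let $\xi_n$ be independent standard normal variables. Then

$$f=\sum_{n\ge10}\omega_n\xi_nf_n$$

satisfies $\mathbb E\|f\|_{H^s}^2\le C\sum n^{-2}<\infty$.

**The finite element solution.** Divide $[0,x_N]$ into elements of length $h=2^{-N}$, and $[x_N,1]$ into elements of length $h'=2^{-\lceil N(1+s/2)\rceil}$. Let $I_h$ denote nodal interpolation. We claim that

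$$T_hf_n=I_hu_n\quad(n<N),\qquad T_hf_n=-I_hu_n\quad(n\ge N). \tag{13}$$

Since $\int f_n\phi=\int\sigma_n\phi'$, a finite element function $v$ equals $T_hf_n$ provided that, on every element $e$,

$$v'|_e\int_ea=\int_e\sigma_n . \tag{14}$$

Note also that $(I_hu_n)'|_e=|e|^{-1}\int_e\sigma_n/a$.

If $n<N$, then $\sigma_n$ is supported in $[x_N,1]$. There $a$ is constant on each element, so $v=I_hu_n$ satisfies (14).

If $n\ge N$, then $\sigma_n$ is supported in $[0,x_N]$. There each element is a union of whole cells, up to a null set, so $\int_ea=2|e|$. By (12), $v=-I_hu_n$ satisfies (14). This proves (13).

**The Wasserstein distance.** Changing the signs of some of the $\xi_n$ does not change their joint law. By (13), $\nu_2$ is therefore exactly the law of $I_hu$, where $u=Tf$. Hence

$$W^2\le\mathbb E\|u-I_hu\|^2=\sum_n\omega_n^2\|u_n-I_hu_n\|^2 .$$

For $n<N$ we have $u_n''=-f_n/a$ on each element, so $\|u_n-I_hu_n\|\le(h')^2\|f_n\|\le h^{s+2}\|f_n\|$. For $n\ge N$ the Lipschitz bound gives $\|u_n-I_hu_n\|\le Ch$. Thus

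$$W^2\le h^{2s+4}\,\mathbb E\|f\|^2+Ch^2\sum_{n\ge N}\omega_n^2\le Ch^{2s+4}.$$

**The mean-square error.** By independence, $\mathcal E^2=\sum_n\omega_n^2\|u_n-T_hf_n\|^2$. Keeping only the term $n=N$ gives

$$\mathcal E\ge\omega_N\|u_N+I_hu_N\|\ge h^{s+1}\big(2\|I_hu_N\|-Ch\big).$$

By (12), $I_hu_N$ is a tent function with slopes $\pm1$ and half-width $q_Nh\asymp N^{-2}$. Its norm is of order $N^{-3}$, which completes the proof. ■

### 4.4 Lower bound on the Wasserstein distance between the two posteriors

Suppose now that $f$ is Gaussian and that we observe $\mathbf v=Su+\boldsymbol\delta$, with independent noise $\boldsymbol\delta\sim\mathcal N(0,\epsilon^2I)$, $\epsilon>0$. We take $S:L^2(\Omega)\to\mathbb R^k$ to be bounded, as it is for sensors which record local averages. Let $\tilde\nu_i$ be the posterior obtained from the prior $\nu_i$.

**Theorem 4.4.** Under the hypotheses of Theorem 4.1, there is a constant $C$ such that every symmetric solver satisfies

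$$C^{-1}\min\{\mathcal E,1\}\le\min\{W(\tilde\nu_1,\tilde\nu_2),1\}\le C\min\{\mathcal E,1\}.$$

The constant depends on the exact problem and on $S,\epsilon,\mathbf v$, but not on the solver.

*Proof:* Section 6.3 shows that Gaussian conditioning and its inverse are locally Lipschitz. More precisely, there are $\delta\in(0,1)$ and $L$, independent of the solver, such that if either of $W(\nu_1,\nu_2)$ and $W(\tilde\nu_1,\tilde\nu_2)$ is less than $\delta$, then the other is at most $L$ times as large. After truncation at $1$, the two distances therefore agree up to the factor $\max\{L,1/\delta\}$. Now apply (10). ■

### 4.5 Recovering the solver from solutions alone

Theorem 4.1 also applies to solvers built from data. Methods for learning elliptic solution operators, such as [20, 21], use pairs of forcings and solutions. The following estimator uses only the solutions and the covariance $K$.

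**Corollary 4.1.** Let Assumption 3 hold with $d\le4$, and let $K$ be a Matérn covariance. Let $u^{(1)},\dots,u^{(n)}$ be the solutions for independent, unobserved forcings with law $\mathcal N(0,K)$. Define $U:\mathbb R^n\to L^2(\Omega)$ by $Uc=n^{-1/2}\sum_ic_iu^{(i)}$, and put

$$\hat T_n=U(U^*KU)^{-1/2}U^* .$$

Then $\mathbb E\|(\hat T_n-T)K^{1/2}\|_2^2\le C/n$, with $C$ independent of $n$.

*Proof:* Almost surely $U$ is injective, so $\hat T_n$ is a well-defined symmetric solver. It satisfies $\hat T_nK\hat T_n=UU^*$. Theorem 4.1 gives

$$\|(\hat T_n-T)K^{1/2}\|_2\le C\,W\big(\mathcal N(0,\Sigma_1),\mathcal N(0,UU^*)\big).$$

Section 6.4 bounds the mean square of the right-hand side by $C/n$. ■

## 5 Conclusions and Further Questions

The infimum in the Wasserstein distance can raise the order of convergence of statFEM by a factor of up to $(s+2)/(s+1)$ for forcing in $H^s$, and by no more. For Matérn forcing it changes only the constant, so the accuracy of the prior is equivalent to the mean-square accuracy of the solver.

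Several questions remain. We have not shown that Assumption 2 is necessary for Lipschitz stability. For the squared-exponential kernel restricted to a domain, we have proved equality of orders but not equivalence up to a constant. Theorem 4.4 does not cover point sensors, which are unbounded on $L^2(\Omega)$. Finally, both stability proofs rely on symmetry and positivity, so convection and wave problems will need a different argument.

## 6 Appendix

### 6.1 Construction of $\varphi$ for case (b) of Theorem 4.1

Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues, with orthonormal eigenfunctions $w_j$, and put $\kappa_j=\kappa(\lambda_j)$. In this basis $M_0$ is diagonal, with entries $\tau_j=\kappa_j/\lambda_j$. Define

$$\psi(x)=\inf_i\Big(\frac1{\lambda_i}+\frac x{\kappa_i}\Big),\qquad x>0 .$$

Choosing $i=j$ gives $\psi(\tau_j)\le2/\lambda_j$. At $x=\tau_j$, the first summand is at least $1/\lambda_j$ when $i\le j$, and the second is at least $1/\lambda_j$ when $i\ge j$. So $1\le\lambda_j\psi(\tau_j)\le2$.

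The function $\psi$ is positive, concave and nondecreasing, with $\psi(0+)=0$. Hence

$$\psi(x)=\beta x+\int_{(0,\infty)}\min(x,t)\,\varrho(\mathrm dt),\qquad\beta=\psi'(\infty),\quad\varrho=-\psi'' .$$

Define $1/\varphi(x)=\beta+\int t(x+t)^{-1}\varrho(\mathrm dt)$. By (F1), $\varphi$ is operator monotone. Since $\frac12\min(x,t)\le xt/(x+t)\le\min(x,t)$, we have $\frac12\psi(x)\le x/\varphi(x)\le\psi(x)$. Therefore

$$\frac{\kappa_j}{\varphi(\tau_j)}=\lambda_j\,\frac{\tau_j}{\varphi(\tau_j)}\in\Big[\frac12,2\Big].$$

That is, $\frac12\varphi(M_0)\le K\le2\varphi(M_0)$. ■

### 6.2 Computation for Remark 2 after Theorem 4.1

Keep the notation of Section 6.1, take $a=1$ and centred Gaussian forcing, and write $t_j=1/\lambda_j$. For $i\ne j$ and small $\delta>0$, the operator

$$\hat T=T+\delta(w_i\otimes w_j+w_j\otimes w_i)$$

is a symmetric solver with $\mathcal E^2=\delta^2(\kappa_i+\kappa_j)$.

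In (4), use the factors $TK^{1/2}$ and $\hat TK^{1/2}O$, where $O$ rotates the plane spanned by $w_i,w_j$ through the angle $\delta\omega$. This gives

$$\limsup_{\delta\to0}\frac{W^2}{\delta^2}\le\min_\omega\Big[(\sqrt{\kappa_j}+\omega t_i\sqrt{\kappa_i})^2+(\sqrt{\kappa_i}-\omega t_j\sqrt{\kappa_j})^2\Big]=\frac{(\kappa_it_i+\kappa_jt_j)^2}{\kappa_it_i^2+\kappa_jt_j^2}.$$

If $\kappa_it_i=\kappa_jt_j$, it follows that

$$\liminf_{\delta\to0}\frac{\mathcal E^2}{W^2}\ge\frac{(t_i+t_j)^2}{4t_it_j}.$$

We can choose a positive $\kappa$ with $\sum\kappa_j<\infty$ so that $\kappa_it_i=\kappa_jt_j$ along disjoint pairs of eigenvalues with $t_i/t_j\to\infty$. For this fixed injective $K$, the ratio $\mathcal E/W$ is unbounded over symmetric solvers. ■

### 6.3 Detailed computations for the proof of Theorem 4.4

Conditioning $\mathcal N(m,\Sigma)$ on $\mathbf v$ gives $\mathcal N(\tilde m,\tilde\Sigma)$ with

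$$\tilde m=m+\Sigma S^*B^{-1}(\mathbf v-Sm),\qquad\tilde\Sigma=\Sigma-\Sigma S^*B^{-1}S\Sigma,\qquad B=\epsilon^2I+S\Sigma S^* .$$

These formulas imply

$$\tilde\Sigma S^*=\epsilon^2\Sigma S^*B^{-1},\qquad\epsilon^2I-S\tilde\Sigma S^*=\epsilon^4B^{-1}>0,\qquad\mathbf v-S\tilde m=\epsilon^2B^{-1}(\mathbf v-Sm).$$

Consequently $\Sigma=\tilde\Sigma+\tilde\Sigma S^*(\epsilon^2I-S\tilde\Sigma S^*)^{-1}S\tilde\Sigma$, and

$$\tilde m=m+\epsilon^{-2}\tilde\Sigma S^*(\mathbf v-Sm),\qquad m=\tilde m-\epsilon^{-2}\Sigma S^*(\mathbf v-S\tilde m). \tag{15}$$

Put $P=\epsilon^{-2}S^*S$ and $F_\pm(A)=A(I\pm A^*PA)^{-1/2}$. By the Woodbury identity, $F_+$ maps every factor of $\Sigma$ to a factor of $\tilde\Sigma$, and $F_-$ maps every factor of $\tilde\Sigma$ to a factor of $\Sigma$.

For self-adjoint $X,Y\ge cI$ with $c>0$, the representation $X^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(X+t)^{-1}\mathrm dt$ gives

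$$\|X^{-1/2}-Y^{-1/2}\|_\infty\le\tfrac12c^{-3/2}\|X-Y\|_\infty .$$

Thus $F_\pm$ is Lipschitz in $\|\cdot\|_2$ on the set where $\|A\|_2\le R$ and $I\pm A^*PA\ge cI$. Its constant depends only on $R$, $c$ and $\|P\|_\infty$.

Every factor of $\Sigma_1$ or $\tilde\Sigma_1$ has Hilbert–Schmidt norm at most $(\operatorname{tr}\Sigma_1)^{1/2}$. Every factor $A$ of $\tilde\Sigma_1$ satisfies

$$\|A^*PA\|_\infty=\epsilon^{-2}\|S\tilde\Sigma_1S^*\|_\infty<1 .$$

So there is a fixed $\delta\in(0,1)$ such that $F_+$ is uniformly Lipschitz on the $\delta$-balls around all factors of $\Sigma_1$, and $F_-$ is uniformly Lipschitz on the $\delta$-balls around all factors of $\tilde\Sigma_1$.

Suppose that $W(\nu_1,\nu_2)<\delta$. Apply $F_+$ to nearly optimal factors in (4), and control the means by the first identity in (15) together with

$$\|A_1A_1^*-A_2A_2^*\|_\infty\le(\|A_1\|_2+\|A_2\|_2)\|A_1-A_2\|_2 .$$

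This gives $W(\tilde\nu_1,\tilde\nu_2)\le LW(\nu_1,\nu_2)$. If instead $W(\tilde\nu_1,\tilde\nu_2)<\delta$, the same argument with $F_-$ and the second identity in (15) gives $W(\nu_1,\nu_2)\le LW(\tilde\nu_1,\tilde\nu_2)$. ■

### 6.4 Detailed computations for the proof of Corollary 4.1

We use Bartlett's triangular decomposition of a Gaussian sample. Let $(\varsigma_j,g_j)$ be the eigenpairs of $\Sigma_1$, with $\varsigma_j$ nonincreasing. Then $U^*g_j=\sqrt{\varsigma_j/n}\,z_j$, where the $z_j$ are independent standard Gaussian vectors in $\mathbb R^n$.

Apply Gram–Schmidt to $z_1,\dots,z_n$, and complete the result to an orthonormal basis $(y_j)$ of $\ell^2\supset\mathbb R^n$. Extend $U$ by zero to $\ell^2$, and define a factor $A$ of $\Sigma_1$ by $Ay_j=\sqrt{\varsigma_j}\,g_j$. Then

$$\|A-U\|_2^2=\sum_j\varsigma_j\,\big|y_j-n^{-1/2}z_j\big|^2 .$$

For $j\le n$, the product $y_j\cdot z_j$ has a $\chi$ distribution with $n-j+1$ degrees of freedom. Its variance is at most $1$, so its mean is at least $\sqrt{n-j}$. Hence

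$$\mathbb E\big|y_j-n^{-1/2}z_j\big|^2\le2-2\sqrt{1-j/n}\le2j/n .$$

For $j>n$ the expectation equals $2$, which is again at most $2j/n$. By (4),

$$\mathbb E\,W^2\big(\mathcal N(0,\Sigma_1),\mathcal N(0,UU^*)\big)\le\frac2n\sum_jj\,\varsigma_j .$$

The singular values of $T$ are $\mathcal O(j^{-2/d})$, by (9) and Weyl's law. Those of $K^{1/2}$ are $\mathcal O(j^{-r/d})$, since by (F3) they are comparable to those of the embedding $H^r(\Omega)\subset L^2(\Omega)$. As $\sqrt{\varsigma_j}$ is the $j$th singular value of $TK^{1/2}$, we obtain $\varsigma_j=\mathcal O(j^{-2(r+2)/d})$. The series converges when $r+2>d$, which holds because $r>d/2$ and $d\le4$. ■
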